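# Strong Robust Compatibility of Nearest Counterfactual Explanations: The Sharp Worst-Case Rate for Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Wu measure the robustness of a counterfactual explanation in two ways. Strong Robust Compatibility (SRC) records how far the counterfactual moves when the input is perturbed by at most $r$. Weak Robust Compatibility (WRC) records only the change in its cost. They set SRC aside because nearest counterfactuals can jump. We ask how far apart the two notions remain after averaging over the input.

We consider exact nearest counterfactuals in any norm on $\mathbb R^n$, with consistent tie-breaking, a compact convex instance space, and a density bounded above and below. Over all classifiers, the worst normalized mean WRC has order $r$. We prove that the worst normalized mean SRC has order $r\kappa(r)$, where $\kappa(r)$ is the largest aspect ratio of a slice of the unit ball with inradius at least $r$. The constants depend on the dimension.

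This worst case tends to zero exactly when the unit ball has no face of dimension $1,\dots,n-2$. For $\ell_p$ with $n\ge3$ and $1<p<\infty$, it has order $r^{\min(p/2,\,2/p)}$. For $\ell_1$ and $\ell_\infty$ with $n\ge 3$, it does not decay.

## 1 Introduction

An explanation of an automated decision is hard to trust if two nearly identical people receive very different advice. Stability under input perturbations is therefore a basic requirement in Explainable Artificial Intelligence.

**Counterfactual Explanation.** A Counterfactual Explanation Generation Algorithm (CEGA) returns the closest input on which a classifier decides differently [Wachter et al., 2017]. Its output can jump wherever two parts of the decision boundary are equally close. For this reason, Xu and Wu [2024] replace SRC, which compares the positions of counterfactuals, by WRC, which compares their costs. They then propose the population mean of WRC as a criterion for choosing a CEGA.

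**The Question.** The objection to SRC concerns exceptional inputs, whereas the proposed criterion is an average. Once we average, is SRC still more demanding than WRC, and by how much? We seek a guarantee that holds whichever classifier the Learning Algorithm (LA) returns. Xu and Wu require only that the metric be equivalent to the Euclidean one, which every norm is. Nevertheless, the answer varies greatly from one norm to another.

**Our Paper's Contributions.** We assume a compact convex instance space, a density bounded above and below, and exact counterfactuals with consistent tie-breaking.

- We attach to each norm an *aspect profile* $\kappa$, and prove that the worst normalized mean SRC has order $r\kappa(r)$ (Theorem 1). The norm need not be smooth or strictly convex. The upper bound holds for every non-constant classifier. The lower bound is attained by a smooth classifier that depends on $r$.
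- We characterize, through the faces of the unit ball, the norms for which this quantity tends to zero (Theorem 2). Strict convexity is sufficient but not necessary. Every polyhedral norm fails when $n\ge3$.
- We compute the exact exponents for $\ell_p$ and for the elastic-net norm (Theorem 3).

In geometric terms, Theorem 1 gives the optimal $L^1$ modulus of continuity of the nearest-point map onto arbitrary compact sets, in every finite-dimensional normed space.

## 2 Related works

Laugel et al. [2019] discuss instability caused by the shape of the decision boundary. Fokkema et al. [2023] and Leofante and Potyka [2024] show that robustness at every input is impossible in general. Artelt et al. [2021] study expected displacement under noise, with explicit results for linear classifiers and a coarse general bound.

The closest results are geometric. The Euclidean nearest-point map is the gradient of a convex function [Asplund, 1973], a fact that Chazal et al. [2007] use to prove $L^1$ stability under changes of the set. Such gradients have bounded variation [Alberti and Ambrosio, 1999], so the Euclidean rate $r$ is classical. Kolasiński and Santilli [2021] obtain Lipschitz estimates away from the cut locus for $C^2$ norms with positive curvature. Gutiérrez and Montanari [2024] study monotone maps for homogeneous costs with positive definite Hessian on the sphere. Our main subject is the degenerate regime that these hypotheses exclude.

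For $\ell_p$ with $2<p<\infty$, Sjödin [2018] proves pointwise results: coordinates of the projection are almost everywhere differentiable or Hölder of order $1/(p-1)$. Our estimate is averaged and uniform over sets, has the larger exponent $2/p$, and is sharp. The exponents $p/2$ and $2/p$ already appear in Björnestål's [1979] bound for projections onto *subspaces* of $L_p$.

Three ingredients have precedents. Kovalev and Maldonado [2005] relate round sections of convex functions to quasiconformal gradients, and Lemma 2 is a scale-dependent relative of that idea. Differentiating a Gibbs mean through a covariance is standard in entropic transport [Chewi and Pooladian, 2023]. Deleting periodic slabs adapts the shifting technique of Hochbaum and Maass [1985].

## 3 Preliminaries

### 3.1 Counterfactual Explanations

Let $n\ge2$ and $d(x,y)=\|x-y\|$ for a norm on $\mathbb R^n$ with unit ball $B$ and dual norm $\|\cdot\|_*$. A linear functional $\xi$ *norms* $v$ if $\|\xi\|_*=1$ and $\xi(v)=\|v\|$. We write $|A|$ for the volume of a set $A$.

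Let $\mathcal X$ be compact and convex, and let $h:\mathcal X\to\{-1,1\}$ be non-constant. Its decision boundary is
$$\Gamma=\overline{h^{-1}(1)}\cap\overline{h^{-1}(-1)}.$$
A CEGA $\mathcal C$ is *induced by $d$* if $P(x)=\mathcal C(h,x)$ is a measurable choice of nearest point in the closure of the class opposite to $x$. Any segment from $x$ to that closure meets $\Gamma$, so these are exactly the nearest points of $\Gamma$. Put $\rho(x)=\|x-P(x)\|$.

### 3.2 Strong and Weak Robust Compatibility

Fix a continuous decreasing weight $\varphi:[0,\infty)\to(0,\infty)$. Xu and Wu define
$$\mathrm{SRC}^\varphi_x=\int_{\mathcal X\cap(x+rB)}\|P(x)-P(y)\|\,\varphi(\|x-y\|)\,dy,$$
$$\mathrm{WRC}^\varphi_x=\int_{\mathcal X\cap(x+rB)}|\rho(x)-\rho(y)|\,\varphi(\|x-y\|)\,dy.$$
We divide by the total weight $Z_r=\int_{rB}\varphi(\|z\|)\,dz$ and write
$$S_r=\mathbb E_x[\mathrm{SRC}^\varphi_x]/Z_r,\qquad W_r=\mathbb E_x[\mathrm{WRC}^\varphi_x]/Z_r.$$

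Our lower bound involves $\beta_r=\varphi(r)|rB|/Z_r$, which tends to $1$ as $r\to0$. For the weight $\varphi(t)=1/(t+\varepsilon)$ of Xu and Wu's experiments, $\beta_r\ge1/2$ for all $r$.

## 4 Slices and the Aspect Profile

**Definition 1 (Slice).** A slice is a set
$$K=K(\xi,\alpha)=B\cap\{\xi=\alpha\},\qquad \|\xi\|_*=1,\quad \tfrac12\le\alpha<1.$$
Its diameter is $D(K)$. Its inradius $w(K)$ is the largest $w$ such that $K$ contains a translate of $w(B\cap\ker\xi)$.

**Definition 2 (Aspect Profile).** For $0<r\le1/2$, let
$$\kappa(r)=\sup\left\{\frac{D(K)}{2w(K)}:\ K\text{ is a slice with }w(K)\ge r\right\}.$$

Always $1\le\kappa(r)\le1/r$. In the plane, slices are segments, so $\kappa\equiv1$. Parallel sections of an ellipsoid are homothetic, so $\kappa\equiv1$ for Euclidean and Mahalanobis distances too.

**Remark 1.** Up to scaling, a slice is the set of points of a flat boundary that a user can reach on a given budget. If this set is long and thin, a small step across it replaces all of the user's options. The new best option may then lie far from the old one.

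## 5 The Sharp Rate of Strong Robust Compatibility

### 5.1 Assumptions

**Instance Space and Density.** We scale $\mathcal X$ to have diameter $1$ and assume that it contains a ball of radius $r_0>0$. The density of $x$ relative to the uniform distribution on $\mathcal X$ lies in $[q_-,q_+]$, where $0<q_-\le q_+<\infty$.

**Consistent Tie-Breaking.** An induced CEGA is *consistent* for $h$ if there is a continuous $g:\mathcal X\to\mathbb R$ such that, for almost every $x$, $P(x)$ is the unique minimizer of $g$ among the nearest points.

If nearest points are almost everywhere unique, as they are for strictly convex norms, then $g=0$ works. In general, almost every linear $g$ defines a consistent CEGA for a given $h$. This follows from Fubini's theorem, since the support function of a compact set is differentiable almost everywhere. Without such a rule, a CEGA could choose erratically among tied points even for a linear classifier.

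### 5.2 Theoretical Results

All statements use the assumptions on $\mathcal X$ and the density above. Proofs are in the appendix. We begin with an elementary baseline.

**Proposition 1.** *For every non-constant classifier and induced CEGA, $W_r\le r$. If $|\Gamma|=0$, then $\lim_{r\to0}W_r/r$ exists and lies in $[\frac1{n+1},1]$.*

Thus the order of mean WRC does not depend on the norm. Our main theorem shows that the order of mean SRC does.

**Theorem 1.** *There is $c_n>0$, depending only on $n$, such that the following hold for every norm.*

*(a) For $0<r\le1/2$, every non-constant classifier and every consistent CEGA satisfy*
$$S_r\le 800\,n^2q_+\;r\kappa(r).$$

*(b) For each $0<r\le r_0$, there is a classifier for which every induced CEGA satisfies*
$$S_r\ge c_n\,q_-\,\beta_r\,r_0^{\,n+1}\;r\kappa(r).$$
*In suitable linear coordinates, its classes are separated by the graph of a $C^\infty$ function.*

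Let $S^*(r)$ be the supremum of $S_r$ over non-constant classifiers and consistent CEGAs. Theorem 1 says that $S^*(r)\asymp r\kappa(r)$ as $r\to0$.

A *face* of $B$ is a convex subset $F$ that contains every segment of $B$ whose midpoint lies in $F$. Faces need not be exposed.

**Theorem 2.** *If $B$ has no face of dimension $k$ with $1\le k\le n-2$, then $S^*(r)\to0$ as $r\to0$. Otherwise, $\liminf_{r\to0}S^*(r)>0$.*

The first case includes all planar norms and all strictly convex norms. It also includes a Euclidean ball with two opposite caps cut off. The second includes every polyhedral norm with $n\ge3$, in particular weighted $\ell_1$ and $\ell_\infty$.

**Theorem 3.** *Let $n\ge3$. As $r\to0$, with all other parameters fixed,*
$$S^*(r)\asymp r^{\min(p/2,\,2/p)}\quad\text{for }\|\cdot\|_p,\ 1<p<\infty,$$
$$S^*(r)\asymp r^{1/2}\quad\text{for }\|\cdot\|_1+\lambda\|\cdot\|_2,\ \lambda>0.$$

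**Inspiration.** For Euclidean cost, mean SRC is within a dimensional factor of the WRC rate, whatever the LA returns. For the widely used $\ell_1$ cost with $n\ge3$, the worst-case gap has order $1/r$, the largest possible. Adding a Euclidean term restores decay, but only at a square-root rate.

## 6 An Example

The failure of $\ell_1$ does not require a rough boundary. On $[0,1]^3$, classify by the sign of
$$G(x)=x_1\bigl(1+\epsilon s(x_2)\bigr)-x_3,\qquad s(t)=\sin(\pi t/r),\quad 0<\epsilon\le r/10,$$
with $r$ small. For $x,y$ in the cube,
$$|G(y)-G(x)|\le\bigl(1+\epsilon s(x_2)\bigr)|y_1-x_1|+\tfrac{\pi}{10}|y_2-x_2|+|y_3-x_3|.$$
Equality holds when only the first or only the third coordinate changes. Hence, for $x\in[\frac14,\frac34]^3$, the unique nearest counterfactual changes only $x_1$ if $s(x_2)>0$, and only $x_3$ if $s(x_2)<0$.

The counterfactual therefore alternates between approximately $(x_3,x_2,x_3)$ and $(x_1,x_2,x_1)$ on strips of width $r$. This gives $S_r\ge c\,q_-\beta_r$ with an absolute $c>0$. Yet as $\epsilon\to0$, the boundary converges to a plane in every $C^k$ norm. Restricting to Xu and Wu's Hölder classes $\mathcal H_\gamma$, with $\gamma$ finite and a sufficiently large fixed radius, does not remove the failure.

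## 7 Conclusion

For exact nearest counterfactuals, the worst-case gap between mean SRC and mean WRC is the aspect profile of the norm, up to constants. The choice of cost thus decides whether strong robustness can be guaranteed for every LA.

**Open Problems.** Our bounds match in $r$ and in the norm, but not in the dimension. The optimal dependence on $n$ remains open. It would also be useful to know how the rate improves when a CEGA may exceed the minimal cost by a fixed factor.

## Appendix: Proofs

For a given CEGA, put
$$\omega(z)=\frac1{|\mathcal X|}\int_{\mathcal X\cap(\mathcal X-z)}\|P(x+z)-P(x)\|\,dx,$$
and let $\bar\omega$ be the mean of $\omega$ over $rB$. Fubini's theorem gives
$$q_-\beta_r\,\bar\omega\le S_r\le q_+\sup_{\|z\|\le r}\omega(z).\tag{1}$$

### A Proof of Proposition 1

The function $\rho$ is $1$-Lipschitz, so $W_r\le r$. Off $\Gamma$, it decreases at unit speed along $[x,P(x)]$. Hence $\|d\rho\|_*=1$ almost everywhere when $|\Gamma|=0$. By dominated convergence,
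$$W_r/r\to\mathbb E_x\mathbb E_z|d\rho(x)z|,$$
where $z$ is uniform on $B$.

If $\xi$ norms a unit vector $u$ and $0\le t\le1$, then $B\cap\{\xi\ge t\}$ contains $tu+(1-t)(B\cap\{\xi\ge0\})$. Thus $\Pr(|\xi(z)|\ge t)\ge(1-t)^n$, and $\mathbb E_z|\xi(z)|\ge1/(n+1)$. ∎

### B Two Lemmas on Slices

**Lemma 1.** *Every slice $K=K(\xi,\alpha)$ satisfies $1-\alpha\le w(K)\le1$. If $w(K)<r\le1/2$, then $D(K)\le4r\kappa(r)$.*

*Proof.* If $\xi$ norms the unit vector $u$, then $K\supset\alpha u+(1-\alpha)(B\cap\ker\xi)$. Also $2w(K)\le D(K)\le2$.

The inradius of $B\cap\{\xi=t\}$ is concave in $t\in(-1,1)$, hence continuous, and is at least $1/2$ at $t=1/2$. So some $K'=K(\xi,\alpha')$ with $1/2\le\alpha'\le\alpha$ has inradius exactly $r$. Since $K'\supset(\alpha'/\alpha)K$, we get $D(K)\le2D(K')\le4r\kappa(r)$. ∎

Until the end of Appendix C, fix $0<r\le1/2$ and write
$$\kappa=\kappa(r),\qquad a=40r\kappa.$$
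If $\xi,\xi'$ norm $v,v'$, then $(\xi-\xi')(v-v')\ge0$. The next lemma makes this quantitative for pairs at distance at least $a$.

**Lemma 2.** *Let $\xi,\xi'$ norm $v,v'\in B$. If $\|v-v'\|\ge a$ and $\bigl|\|v\|-\|v'\|\bigr|\le a/2$, then*
$$\|v-v'\|\,\|\xi-\xi'\|_*\le80\kappa\,(\xi-\xi')(v-v').$$

*Proof.* Assume $s=\|v\|\le\|v'\|$. The hypotheses force $s>0$. Let $u=v/\|v\|$ and $u'=v'/\|v'\|$. Then
$$s\|u-u'\|\ge\|v-v'\|-a/2\ge\|v-v'\|/2,$$
so $\|u-u'\|\ge20r\kappa$. With $\gamma_0=(1-\xi'(u))+(1-\xi(u'))$, we also have
$$(\xi-\xi')(v-v')=\|v\|(1-\xi'(u))+\|v'\|(1-\xi(u'))\ge s\gamma_0.$$
It therefore suffices to prove
$$\|u-u'\|\,\|\xi-\xi'\|_*\le40\kappa\gamma_0.\tag{2}$$

The left side is at most $4$, so assume $\gamma_0<1$. Take $\gamma\in(\gamma_0,1)$ and $\eta=(\xi+\xi')/2$. Since $\|\eta\|_*\le1$ and $\eta(u),\eta(u')>1-\gamma/2>1/2$, the set
$$K=B\cap\{\eta=1-\gamma/2\}$$
is a slice. Write $w=w(K)$.

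*The slice is long.* It contains $\lambda u$ and $\lambda'u'$ for some $\lambda,\lambda'\in[1/2,1]$. Their distance is at least $|\lambda-\lambda'|$, and also at least $\lambda\|u-u'\|-|\lambda-\lambda'|$. Thus $D(K)\ge\|u-u'\|/4\ge5r\kappa$. Lemma 1 gives $w\ge r$, and so
$$\|u-u'\|\le4D(K)\le8\kappa w.$$

*The slice is thin.* On $K$ we have $\xi\le1$, $\xi'\le1$ and $\xi+\xi'=2-\gamma$, so $|\xi-\xi'|\le\gamma$. Hence $\xi-\xi'$ has norm at most $\gamma/w$ on $\ker\eta$. Every unit vector can be written as $z+tu$ with $z\in\ker\eta$, $|t|\le2$ and $\|z\|\le3$. Since $|(\xi-\xi')(u)|\le\gamma$,
$$\|\xi-\xi'\|_*\le3\gamma/w+2\gamma\le5\gamma/w.$$

Multiplying the two estimates and letting $\gamma\downarrow\gamma_0$ proves (2). ∎

### C Proof of Theorem 1(a)

Lemma 2 lets us bound large jumps of $P$ by a divergence, whose integral is controlled. Small jumps admit no such bound and could accumulate. We first treat functions of $P$ that register only large jumps, and then reduce to that case by deleting parts of $\Gamma$.

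**Lemma 3.** *Let $P$ be consistent and let $Y\subset\Gamma$ be compact. Suppose that $f:Y\to\mathbb R$ satisfies $|f(y)-f(y')|\le3\|y-y'\|$, and that $f(y)=f(y')$ whenever $\|y-y'\|<a$. For $z\in\mathbb R^n$, let $E$ be the set of $x\in\mathcal X\cap(\mathcal X-z)$ with $P(x),P(x+z)\in Y$. Then*
$$\int_E|f(P(x+z))-f(P(x))|\,dx\le240\,n\kappa\,\|z\|\,|\mathcal X|.$$

*Proof.* Assume $Y\ne\emptyset$. Let $\nu$ be a probability measure with support $Y$, and let $g$ be the tie-breaking function. For $\epsilon,\delta>0$ with $\delta\max|g|\le a/16$, define probability measures
$$\mu_x(dy)\propto\exp\bigl(-(\|x-y\|+\delta g(y))/\epsilon\bigr)\,\nu(dy).$$
The functions $F(x)=\int f\,d\mu_x$ and $M(x)=\int y\,d\mu_x(y)$ are Lipschitz on $\mathcal X$.

*Step 1: derivatives.* By Fubini's theorem, for almost every $x$ the norm is differentiable at $x-y$ for $\nu$-almost every $y$. Write $v=x-y$ and $v'=x-y'$, and let $\xi,\xi'$ be the derivatives of the norm there. They norm $v,v'$. Differentiation under the integral gives
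$$dF(x)=-\frac1{2\epsilon}\iint(f(y)-f(y'))(\xi-\xi')\,d\mu_x\,d\mu_x,$$
$$\operatorname{div}M(x)=\frac1{2\epsilon}\iint(\xi-\xi')(v-v')\,d\mu_x\,d\mu_x.$$
The second integrand is nonnegative.

*Step 2: total divergence.* Since $\mathcal X$ is convex, $M(x)\in\mathcal X$. So $(M(x)-x)\cdot\mathbf n(x)\le0$ on $\partial\mathcal X$, where $\mathbf n$ is the Euclidean outer normal. The divergence theorem yields
$$\int_{\mathcal X}\operatorname{div}M\le n|\mathcal X|.\tag{3}$$

*Step 3: comparison.* By compactness, $\nu_0=\inf_{y\in Y}\nu(y+\frac a8B)>0$. Bound the normalizing constant of $\mu_x$ from below using this ball around a point of $Y$ nearest to $x$. This gives
$$\mu_x\{y:\|x-y\|>\operatorname{dist}(x,Y)+a/2\}\le\nu_0^{-1}e^{-a/(4\epsilon)}.$$
Pairs with $\bigl|\|v\|-\|v'\|\bigr|>a/2$ therefore have mass at most $2\nu_0^{-1}e^{-a/(4\epsilon)}$. On them, the integrand of $dF$ has norm at most $6$.

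For every other pair, either $f(y)=f(y')$ or Lemma 2 applies. In both cases,
$$|f(y)-f(y')|\,\|\xi-\xi'\|_*\le240\kappa\,(\xi-\xi')(v-v').$$
Thus $\|dF\|_*\le240\kappa\operatorname{div}M+6(\nu_0\epsilon)^{-1}e^{-a/(4\epsilon)}$. Integrating along segments in $\mathcal X$ and using (3), we obtain
$$\int_{\mathcal X\cap(\mathcal X-z)}|F(x+z)-F(x)|\,dx\le\bigl(240n\kappa+o(1)\bigr)\|z\|\,|\mathcal X|\quad(\epsilon\to0).\tag{4}$$

*Step 4: limits.* As $\epsilon\to0$, $\mu_x$ concentrates near the set $A_\delta(x)$ of minimizers of $\|x-y\|+\delta g(y)$ on $Y$. If $P(x)\in Y$, every $y\in A_\delta(x)$ satisfies
$$g(y)\le g(P(x)),\qquad \|x-y\|\le\rho(x)+2\delta\max|g|.$$
By consistency and compactness, $A_\delta(x)$ shrinks to $P(x)$ as $\delta\to0$, for almost every such $x$. Since $f$ is locally constant, $\lim_{\epsilon\to0}F(x)=f(P(x))$ for all sufficiently small $\delta$, depending on $x$. Apply Fatou's lemma to (4) on $E$, first as $\epsilon\to0$ and then as $\delta\to0$. ∎

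Now let $\chi$ be a functional of norm $1$. For $j=0,1,2$, define
$$I_j=\bigcup_{k\in\mathbb Z}[(3k+j)a,\,(3k+j+2)a],\qquad Y_j=\Gamma\cap\chi^{-1}(I_j).$$
For $y\in Y_j$, let $f_j(y)$ be the left endpoint of the interval containing $\chi(y)$. If $|f_j(y)-f_j(y')|=3ka$ with $k\ge1$, then $\|y-y'\|\ge(3k-2)a\ge ka$. So $f_j$ satisfies the hypotheses of Lemma 3.

The complements of $I_0,I_1,I_2$ are pairwise disjoint. Hence **any two points of $\Gamma$ lie in a common $Y_j$**, and for that $j$,
$$|\chi(y-y')|\le|f_j(y)-f_j(y')|+2a.$$
Apply this to $P(x)$ and $P(x+z)$, and sum Lemma 3 over $j$. For $\|z\|\le r$,
$$\frac1{|\mathcal X|}\int_{\mathcal X\cap(\mathcal X-z)}|\chi(P(x+z)-P(x))|\,dx\le2a+720nr\kappa\le800nr\kappa.$$
Auerbach's lemma provides functionals $\chi_1,\dots,\chi_n$ of norm $1$ with $\|v\|\le\sum_i|\chi_i(v)|$ for all $v$. Therefore $\omega(z)\le800n^2r\kappa$, and (1) completes the proof. ∎

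### D Proof of Theorem 1(b)

Translate $\mathcal X$ so that it contains $r_0B$. Choose a slice $K=K(\xi,\alpha)$ whose diameter $D$ and inradius $w$ satisfy $w\ge r$ and $D/w\ge\kappa(r)$. Put $H=\ker\xi$, $m=n-1$ and $\sigma=r_0/(16n)$.

*Step 1: coordinates.* By John's theorem, there are $o\in K$ and a centered ellipsoid $\mathcal E\subset H$ with
$$o+\mathcal E\subset K\subset o+m\mathcal E.$$
Give $H$ the inner product whose unit ball is $\mathcal E$, with norm $|\cdot|_{\mathcal E}$. The first inclusion provides $e\in H$ with $|e|_{\mathcal E}=1$ and $\|e\|\le w$. The second provides a vector of $\mathcal E$ with norm at least $D/(2m)$. Restricting a norming functional of that vector to $H$, we obtain $e_1$ with $|e_1|_{\mathcal E}=1$ and
$$\|z\|\ge\frac D{2m}|\langle z,e_1\rangle|\qquad(z\in H).\tag{5}$$

Fix a unit vector in $\mathbb R^m$, depending only on $m$, with rationally independent coordinates. Identify $H$ isometrically with $\mathbb R^m$ so that $e_1$ is this vector. Then
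$$\theta=\min\{|\langle k,e_1\rangle|:\ k\in m^{-1/2}\mathbb Z^m,\ 0<|k|_{\mathcal E}\le16m+3\}$$
lies in $(0,1]$ and depends only on $n$. Let $\Lambda=\sigma m^{-1/2}\mathbb Z^m$. Every translate of $\sigma\mathcal E$ in $H$ meets $\Lambda$.

*Step 2: the classifier.* The projection $\Pi y=y-\xi(y)o/\alpha$ onto $H$ has operator norm at most $3$, and $\Pi K=K-o$. Choose a smooth $\psi:H\to[0,2\sigma]$ that vanishes on $\Lambda$ and equals $2\sigma$ at $\mathcal E$-distance at least $\sigma\theta/4$ from $\Lambda$. Set
$$h(y)=-1\iff\xi(y)\le-\psi(\Pi y).$$

*Step 3: locating counterfactuals.* Let $u$ be a unit vector normed by $\xi$, and put
$$U=\tfrac32\alpha\sigma u+\tfrac\sigma4B,\qquad\tau=(8m+2)\sigma e.$$
Then $\|\tau\|\le r_0w/2$, and the $2\sigma$-neighborhood of $U+[0,\tau]$ lies in $\frac{r_0}2B$.

For $x\in U\cup(U+\tau)$, we have $\xi(x)=\alpha R$ with $\sigma\le R\le2\sigma$, and $h(x)=1$. The set $x-RK\supset\Pi x+R\mathcal E$ contains a point of $\Lambda$. That point lies in $\mathcal X$ and has label $-1$. Hence $y=P(x)$ satisfies $\|x-y\|\le R$ and $\xi(y)\le-\psi(\Pi y)\le0$.

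It follows that $t=\xi(x-y)/\alpha$ lies in $[R,2R]$ and that $(x-y)/t\in K$. Applying $\Pi$ gives
$$|\Pi x-\Pi y|_{\mathcal E}\le4m\sigma.$$
Also $\psi(\Pi y)\le-\xi(y)\le(1-\alpha)R\le\sigma$. So $\Pi y$ is within $\mathcal E$-distance $\sigma\theta/4$ of $\Lambda$.

*Step 4: a forced jump.* For $x\in U$, let $\zeta=\Pi(P(x+\tau)-P(x))$. Step 3 gives $2\sigma\le|\zeta|_{\mathcal E}\le(16m+2)\sigma$. It also shows that $\zeta$ is within $\sigma\theta/2$ of a vector of $\Lambda$. This vector is nonzero and has length at most $(16m+3)\sigma$. Hence $|\langle\zeta,e_1\rangle|\ge\sigma\theta/2$, and (5) yields
$$\|P(x+\tau)-P(x)\|\ge\frac{\sigma\theta D}{12m}\qquad(x\in U).\tag{6}$$

*Step 5: returning to scale $r$.* Let $N=\lceil w/r\rceil\le2w/r$ and $\tau'=\tau/N$, so that $\|\tau'\|\le r/2$. For $0\le j<N$ and $z\in\frac r2B$, the set $U+j\tau'+z$ lies in $\mathcal X$. The triangle inequality through $x+z$ gives
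$$\int_{U+j\tau'}\|P(x+\tau')-P(x)\|\,dx\le|\mathcal X|\bigl(\omega(z)+\omega(\tau'-z)\bigr).$$
The mean of the right side over $z\in\frac r2B$ is at most $2^{n+1}|\mathcal X|\bar\omega$. Summing over $j$ and using (6),
$$|U|\,\frac{\sigma\theta D}{12m}\le\frac{2w}r\,2^{n+1}|\mathcal X|\,\bar\omega.$$
Since $|U|=(\sigma/4)^n|B|\ge(\sigma/4)^n|\mathcal X|$, we get $\bar\omega\ge c_nr_0^{n+1}r\kappa(r)$. Now apply (1). ∎

### E Proof of Theorem 2

Consider the condition

$(\ast)$ there are slices $K_j$ with $\inf_jD(K_j)>0$ and $w(K_j)\to0$.

By Lemma 1, $(\ast)$ implies $\inf_r r\kappa(r)>0$. Conversely, suppose that $r_j\kappa(r_j)>c>0$ with $r_j\to0$. Then there are slices with $w_j\ge r_j$ and $D_j\ge2cw_j/r_j$. These satisfy $D_j\ge2c$ and $w_j\le r_j/c$, so $(\ast)$ holds. By Theorem 1, it remains to show that $(\ast)$ holds exactly when $B$ has a face of dimension between $1$ and $n-2$.

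*Assume $(\ast)$.* By Lemma 1, the levels $\alpha_j$ tend to $1$. After passing to a subsequence, diametral segments of $K_j$ converge to a nondegenerate segment of the unit sphere. Their midpoints $z_j$ converge to its midpoint $z$. The face $F$ containing $z$ in its relative interior has dimension between $1$ and $n-1$.

If $\dim F=n-1$, then $B$ coincides with a half-space near $z$. For large $j$, $K_j$ then contains a half-ball of fixed radius about $z_j$ within its hyperplane. A half-ball contains a ball of half the radius, which contradicts $w(K_j)\to0$. Hence $\dim F\le n-2$.

*Assume that $F$ is a face with $1\le\dim F\le n-2$.* Let $\xi$ norm a relative interior point of $F$, and put $G=B\cap\{\xi=1\}\supset F$. If $\dim G\le n-2$, put $\eta=0$. Otherwise $F$ lies in the relative boundary of $G$, and there is a linear $\eta$ that vanishes on $F$, is nonpositive on $G$, and is not identically zero on $G$. In both cases, $G_0=G\cap\{\eta=0\}$ has dimension at most $n-2$.

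For small $t>0$, the set
$$K_t=B\cap\{\xi+t\eta=1-t^2\}$$
is a slice containing $(1-t^2)F$, so its diameter stays bounded below. On $K_t$, we have $\xi=1-O(t)$ and $\eta\ge-t$. All limit points of $K_t$ as $t\to0$ therefore lie in $G_0$. Since $G_0$ contains no $(n-1)$-dimensional ball, $w(K_t)\to0$. ∎

### F Proof of Theorem 3

Let $p=1$ stand here for the elastic-net norm, and put $s=\min(p,2)$ and $t=\max(p,2)$. By Theorem 1, we must show that $r\kappa(r)\asymp r^{s/t}$.

*Upper bound.* We claim that every slice $K=K(\xi,1-\delta)$ satisfies
$$D(K)\le C\delta^{1/t},\qquad w(K)\ge c\,\delta^{1/s}.\tag{7}$$

For $1<p<\infty$, we use the classical moduli of convexity and smoothness of $\ell_p$ [Ball et al., 1994]. For $x,y\in B$, $\|u\|=1$ and all $z$,
$$1-\left\|\frac{x+y}2\right\|\ge c_p\|x-y\|^t,\qquad\frac{\|u+z\|+\|u-z\|}2\le1+C_p\|z\|^s.$$
The first inequality bounds $D(K)$, because points of $K$ have norm at least $1-\delta$. If $\xi$ norms $u$ and $\xi(z)=0$, then $\|u-z\|\ge1$, so $\|u+z\|\le1+2C_p\|z\|^s$. Thus $(1-\delta)(u+z)\in K$ whenever $2C_p\|z\|^s\le\delta$, which bounds $w(K)$.

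For the elastic net, Lemma 1 gives $w(K)\ge\delta$. For $x,y\in K$, we have $\|x\|+\|y\|-\|x+y\|\le2\delta$, and therefore
$$\|x\|_2+\|y\|_2-\|x+y\|_2\le2\delta/\lambda.$$
So the Euclidean angle between $x$ and $y$ is $O(\sqrt\delta)$. Both are bounded and satisfy $\xi=1-\delta\ge1/2$, so $\|x-y\|=O(\sqrt\delta)$.

This proves (7). Hence $D(K)\le Cw(K)^{s/t}$ and $r\kappa(r)\le Cr^{s/t}$.

*Lower bound.* Let $u$ be the unit vector in direction $(1,1,0,\dots,0)$. By symmetry, it is normed by a multiple $\xi$ of $z_1+z_2$. Points of $\{\xi=1-\delta\}$ have the form $(1-\delta)u+(b,-b,z')$ with $z'\in\mathbb R^{n-2}$. For small $\delta,b,z'$, Taylor expansion in $b$ gives
$$\|(1-\delta)u+(b,-b,z')\|-(1-\delta)\asymp b^2+\sum_i|z_i'|^p.$$
By (7), this estimate covers the whole slice when $\delta$ is small. The slice thus lies between two constant multiples of the box
$$\{|b|\le\delta^{1/2},\ |z_i'|\le\delta^{1/p}\}.$$
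Since $n\ge3$, both side lengths occur. Hence $D(K)\asymp\delta^{1/t}$ and $w(K)\asymp\delta^{1/s}$. Taking $\delta$ to be a sufficiently large constant times $r^s$ gives $r\le w(K)\le Cr$, and so $r\kappa(r)\ge cr^{s/t}$. ∎
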